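\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dft}{\mathrm{def}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Selling to One Additive Bidder: EXP-Completeness for Two-Point Values, and No FPTAS for I.I.D.\ Values unless P $=$ PSPACE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daskalakis, Deckelbaum and Tzamos proved that revenue-optimal mechanism design is {\tt \#P}-hard for one additive bidder with independent two-point values. We show that it is {\tt EXP}-complete, even if every value is uniform on two positive integers written in unary. Optimal mechanisms for such bidders can be found and run in expected polynomial time if and only if ${\tt ZPP}={\tt EXP}$.

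We also show that, for some constant $c$, it is {\tt PSPACE}-hard to approximate the optimal revenue from $m$ items within a factor $1\pm m^{-c}$. This holds for independent two-point values. It also holds for \emph{identically distributed} independent values with support of polynomial size. In neither case does the optimal revenue have an FPTAS, unless ${\tt P}={\tt PSPACE}$. Our proofs make the seller fit a supermodular function between prescribed bounds, and use its supermodularity inequalities to carry out a computation.
\end{abstract}

\section{Introduction}

A seller has $m$ items and faces one bidder, whose value for a set of items is the sum of her values for its members. The seller knows the distribution of each value, and the values are independent. How hard is it to maximize expected revenue? For one item it suffices to post a price~\cite{Myerson}. For many items the seller may need lotteries over bundles. A linear program finds the best ones, but it has variables for every vector of values, so its size is exponential in $m$.

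Daskalakis, Deckelbaum and Tzamos~\cite{DDT} showed that the problem is {\tt \#P}-hard when every marginal has two support points. It therefore has no expected polynomial-time solution unless ${\tt ZPP}\supseteq{\tt P}^{\tt \#P}$. Liu, Liu and Wang~\cite{LLW} recently proved {\tt \#P}-hardness for i.i.d.\ values with growing support. Both reductions count subset sums, use numbers of exponential precision, and concern exact optimization. On the positive side, Lin, Shi and Xie~\cite{LSX} obtain a $1-\epsilon$ fraction of the optimal revenue $\OPT$ in polynomial time for every fixed $\epsilon>0$.

Our first theorem closes the gap between {\tt \#P} and {\tt EXP}, on a subclass of the instances of~\cite{DDT}.

\begin{theorem}\label{thm:exact}
Consider one additive bidder with independent values, each uniform on two positive integers given in unary.
\begin{enumerate}
\item[(a)] Deciding whether $\OPT$ is at least a given rational number is {\tt EXP}-complete.
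\item[(b)] Suppose we are given a type and an item, and are promised that all optimal mechanisms allocate the item to the type with the same probability, either $0$ or $1$. Deciding which is {\tt EXP}-complete.
\item[(c)] Optimal mechanism design for these instances has an expected polynomial-time solution (Section~\ref{sec:problem}) if and only if ${\tt ZPP}={\tt EXP}$.
\end{enumerate}
\end{theorem}

Since ${\tt P}\ne{\tt EXP}$, parts (a) and (b) rule out deterministic algorithms running in time polynomial in $m$ and the largest value, with no complexity assumption. Our second theorem concerns the question, posed in~\cite{DDT}, of whether there is a fully polynomial-time approximation scheme (FPTAS).

\begin{theorem}\label{thm:approx}
There is a constant $c$ such that, for one additive bidder and $m$ items, approximating $\OPT$ within a factor $1\pm m^{-c}$ is {\tt PSPACE}-hard in each of the following cases:
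\begin{enumerate}
\item[(a)] the values are independent and each has two support points;
\item[(b)] the values are i.i.d., from an explicitly listed distribution with $\poly(m)$ support points.
\end{enumerate}
\end{theorem}

Thus an FPTAS would imply ${\tt P}={\tt PSPACE}$ even if it handled only interchangeable items. The two restrictions cannot be imposed together, since i.i.d.\ instances of constant support size are solvable in polynomial time~\cite{DW}.

\subsection{The Optimal Mechanism Design Problem}\label{sec:problem}

We use the model of~\cite{DDT}. The bidder is risk-neutral and quasi-linear.

\smallskip\noindent{\sc Input:} For each item, a list of nonnegative rational values and their rational probabilities.

\smallskip\noindent{\sc Desired Output:} A revenue-maximizing mechanism, possibly randomized, in any format and encoding. An \emph{expected polynomial-time solution} consists of two expected polynomial-time algorithms. The first computes the encoding. The second takes the instance, the encoding and a type, and samples the allocation and payment that this type obtains in equilibrium.

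\subsection{Techniques}

The method of~\cite{DDT} keeps only the incentive constraints between neighboring types. For two-point values, a monotone supermodular optimum of this relaxation is the utility function of an optimal mechanism. In their instances the relaxation has a unique optimum, which is always supermodular.

In our instances the relaxation is easy to solve, but its optimal face has exponentially many degrees of freedom. The difficulty lies in finding a supermodular point on that face. We proceed as follows.
\begin{itemize}
\item Section~\ref{sec:tables} translates exponentially large systems of linear inequalities into the problem of fitting a supermodular function to a short table of intervals.
\item Section~\ref{sec:ladder} realizes the table by two-point items, one for each endpoint.
\item Section~\ref{sec:exact} applies this to alternating machines and proves Theorem~\ref{thm:exact}.
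\item Section~\ref{sec:approx} uses interactive proofs to build systems that are either feasible or far from feasible on average. It then simulates distinct items by the values in a random i.i.d.\ sample. This proves Theorem~\ref{thm:approx}.
\end{itemize}

\subsection{Related Work}

The closest results are~\cite{DDT} and~\cite{LLW}. Hardness is also known for deterministic mechanisms with two-point values~\cite{CMPY}, for lottery pricing with a unit-demand bidder~\cite{CDOPSY}, and, in the strong sense, for partitioning the items into priced bundles~\cite{Rubinstein}. The approximation scheme of~\cite{LSX} was preceded by a constant-factor guarantee~\cite{BILW} and by quasi-polynomial schemes for special cases~\cite{KMSSW}.

From~\cite{DDT} we take the relaxation, the passage from supermodular functions to mechanisms, and the use of an item with a unit gap to read off the answer. Our ladder in Section~\ref{sec:ladder} consists of exponentially many copies of their flow problem with one positive node. Identity~\eqref{eq:rev} is the usual virtual-value calculation~\cite{Myerson,CDW}. Adding rare values to an i.i.d.\ prior also appears, in a different construction, in~\cite{LLW}. Extensions of partial functions to submodular ones are studied in~\cite{SV,BK}. Writing Boolean gates as linear inequalities is standard in {\tt P}-hardness proofs for linear programming~\cite{DLR}. Lemma~\ref{lem:game} is Shen's version~\cite{Shen} of Shamir's protocol~\cite{Shamir}, viewed as a game against nature~\cite{Papadimitriou}.

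\section{Preliminaries}

By the revelation principle, any mechanism with an equilibrium strategy induces a direct mechanism with the same outcomes. It gives type $v$ an allocation $q(v)\in[0,1]^m$, an expected price $\pi(v)$ and a utility $u(v)=v\cdot q(v)-\pi(v)$, subject to
\[
u(v')\ge u(v)+q(v)\cdot(v'-v)\quad\text{(IC)},\qquad u(v)\ge0\quad\text{(IR)}.
\]
Some optimal mechanism has nonnegative prices. Indeed, deleting the options of negative price and letting their buyers choose again, or abstain, loses no revenue.

If $v_i$ is not the top value of item $i$, let $v^i$ be $v$ with $v_i$ raised to the next support point, and let $\Delta_i(v)$ be the increase. The \emph{slack} $s_i(v)=u(v^i)-u(v)-\Delta_i(v)q_i(v)$ is nonnegative. For $i\ne j$, the constraint that $v^{ij}$ does not report $v$ gives
\begin{equation}\label{eq:slack}
u(v^i)+u(v^j)-u(v)-u(v^{ij})\le s_i(v)+s_j(v).
\end{equation}
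For an item with values $z_0<\dots<z_k$ and probabilities $p_0,\dots,p_k$, put
\begin{equation}\label{eq:flow}
F_l=\frac{p_lz_l}{z_{l+1}-z_l}\quad(0\le l<k),\qquad F_{-1}=F_k=0,\qquad g(z_l)=\frac{F_{l-1}-F_l}{p_l}.
\end{equation}
Let $G(v)=\sum_ig_i(v_i)$, where $g_i$ is this function for item $i$. Substituting $q_i=(u(v^i)-u(v)-s_i)/\Delta_i$ and collecting the coefficient of each $u(v)$ gives
\begin{equation}\label{eq:rev}
\E\pi=\E\Big[\sum_{i:\,v_i\text{ top}}v_iq_i-(1-G)u-\sum_{i:\,v_i\text{ not top}}\frac{v_i}{\Delta_i}s_i\Big].
\end{equation}

We write $S+i$ for $S\cup\{i\}$ and $x(S)$ for $\sum_{i\in S}x_i$. For distinct $i,j\notin S$, a \emph{square} has bottom $S$, sides $S+i$ and $S+j$, and top $S+i+j$. The \emph{second difference} of $f$ on it is $f(S)+f(S+i+j)-f(S+i)-f(S+j)$. A set function is supermodular exactly when all its second differences are nonnegative.

\subsection{Proof Plan}

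We choose the marginals so that~\eqref{eq:rev} yields an efficiently computable bound on revenue. To reach the bound, a mechanism must keep certain utilities in prescribed intervals and have zero slacks. By~\eqref{eq:slack}, those utilities are then supermodular. To come close to the bound, it must satisfy these conditions approximately, on average over the types.

\section{A Supermodular Feasibility Problem}\label{sec:tables}

\subsection{Linear Programs over a Tape}

A \emph{program} consists of a number $n$, a list of variables and a list of rules. It is interpreted over a \emph{tape} $Y$, which is a finite set of tokens with labels in $[n]$. A label may be repeated or absent; we need this freedom for i.i.d.\ values.

An \emph{assignment} gives each variable $c$ a function $t_c:2^Y\to[0,1]$. The program may declare a variable \emph{fixed}, and then every assignment has $t_c(y)=\one[|y|\ge j]$ for a specified $j\in\{0,1,\dots,\infty\}$. In particular the constants $0$ and $1$ are available. There are two kinds of rules, in which variables may repeat.
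\begin{itemize}
\item A \emph{gate} requires $t_a(y)+t_b(y)\le t_c(y)+t_d(y)$ for all $y$.
\item A \emph{move} $(a,c,p,+)$ requires $t_a(y)\le t_c(y')$ whenever $y'$ arises from $y$ by adding a token with label $p$. A move $(a,c,p,-)$ requires the same for removing such a token.
\end{itemize}
The error $\err(t)$ is $2^{-|Y|}$ times the sum of the amounts by which all these inequalities are violated. A \emph{solution} is an assignment of error zero.

\subsection{From Programs to Tables}

We add \emph{control} labels and \emph{helper} labels to the tape labels, and number all labels $1,\dots,\ell$. Each variable is a control label. A \emph{node} is a pair $(K,h)$, where $K$ is a multiset of control labels and $h\in\mathbb Z_{n+1}$. We join some nodes by directed \emph{links}.

For each gate, take new control labels $\alpha,\beta,\gamma$. For every $h$, create the following four paths, with $h$ unchanged along them:
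\begin{gather*}
\{a\}\to\{a,\alpha\}\to\{\alpha\}\to\{\gamma,\alpha\},\qquad
\{b\}\to\{b,\beta\}\to\{\beta\}\to\{\gamma,\beta\},\\
\{\gamma\}\to\{\gamma,c\}\to\{c\},\qquad
\{\gamma,\alpha,\beta\}\to\{\alpha,\beta\}\to\{\alpha,\beta,d\}\to\{\alpha,d\}\to\{d\}.
\end{gather*}
The four nodes $\{\gamma\},\{\gamma,\alpha\},\{\gamma,\beta\},\{\gamma,\alpha,\beta\}$ with a common $h$ form a \emph{block}. Every node outside these blocks is a block by itself.

For each move $(a,c,p,\pm)$ and each $h$, take a new control label $\alpha$ and create the path
\[
(\{a\},h)\to(\{a,\alpha\},h)\to(\{\alpha\},h)\to(\{\alpha\},h\pm p)\to(\{c,\alpha\},h\pm p)\to(\{c\},h\pm p).
\]
A link is \emph{upward} if it adds a control label or is the middle link of a move with sign $+$. Otherwise it is \emph{downward}. Each link gets its own helper label.

A \emph{population} $X$ is a finite set of tokens with labels in $[\ell]$. Its tape $Y$ consists of the tokens with tape labels. A \emph{state} is a set $S\subseteq X$; its members are \emph{high} and the other tokens are \emph{low}. Helpers of upward links \emph{rest} high. All other helpers and all control tokens rest low. A control or helper token that is not at rest is \emph{displaced}.

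Put $y=S\cap Y$. The node of $S$ is $(K,h)$, where $K$ is the multiset of labels of high control tokens and $h$ is the sum of the labels in $y$ modulo $n+1$. The state lies in the \emph{main layer} if no helper is displaced. It lies in \emph{layer $\lambda$} if exactly one helper is displaced and that helper belongs to link $\lambda$.

Let $\mu=|y|+|K|$, and let $\mu'$ be the number of high displaced helpers minus the number of low displaced helpers. Define
\[
f^\circ(S)=6\mu^2+2\mu\mu'+2\mu'^2+\chi(K).
\]
Here $\chi$ is $4$ on the sets $\{\gamma,\alpha\}$ and $\{\gamma,\beta\}$ of each gate, $-4$ on its set $\{\gamma,\alpha,\beta\}$, and $0$ elsewhere. The \emph{table} assigns to $S$ the interval $J(S)$ of all numbers $f^\circ(S)+\tau$, where:
\begin{itemize}
\item In the main layer $\tau\in[0,1]$, except that $\tau=t_c(y)$ if $K=\{c\}$ and $c$ is a fixed variable.
\item In layer $\lambda$, $\tau=1$ on the block of the target of $\lambda$, $\tau=-1$ on the block of its source, and $\tau=0$ elsewhere.
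\item If two or more helpers are displaced, $\tau=0$.
\end{itemize}

The \emph{signature} $\sigma(S)\in\mathbb N^9$ lists $|y|$, the sum of the labels in $y$, the power sums $\sum_{c\in K}c^j$ for $0\le j\le3$, the numbers of high and of low displaced helpers, and the sum of the labels of displaced helpers. It is a sum over tokens. Each token contributes a vector with entries at most $\ell^3$, which depends only on its label and on whether it is high.

The power sums determine $K$ when $|K|\le3$, and all special nodes have $|K|\le3$. Hence $J(S)$ can be computed in polynomial time from $\sigma(S)$ alone. We extend this computation to all vectors in $\mathbb N^9$, using $\chi=\tau=0$ when decoding fails. The intervals have length at most $1$ and integer endpoints of magnitude $O(1+\|\sigma\|^2)$.

\subsection{From Tables Back to Programs}

A function $f:2^X\to\mathbb R$ \emph{fits} the table if it is supermodular and $f(S)\in J(S)$ for all $S$. For an arbitrary $f$, the \emph{defect} $\dft(S)$ is $\dist(f(S),J(S))$ plus the sum of the negative parts of the second differences on squares with bottom $S$.

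If $X$ contains every control and helper label, choose one representative token for each. Call a state \emph{near} if at most four tokens are displaced and all of them are representatives. Let $S_{c,y}$ be the state with tape part $y$ in which only the representative of $c$ is displaced.

\begin{lemma}\label{lem:table}
Let $X$ be a population with tape $Y$.
\begin{enumerate}
\item[(a)] Every solution over $Y$ yields a function that fits the table. If the solution depends only on the numbers of high and low tokens of each label, so does the function.
\item[(b)] Suppose $X$ contains every control and helper label. Given any $f$, let $f'(S)$ be the point of $J(S)$ nearest to $f(S)$. Then $t_c(y)=(f'-f^\circ)(S_{c,y})$ is an assignment, and
\[
\err(t)\le\poly(|X|)\,2^{-|Y|}\sum_{S\text{ near}}\dft(S).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f^\circ+\tau$ take values in the table, so that $|\tau|\le1$. We determine which squares constrain $\tau$. A square on which $f^\circ$ has second difference at least $4$ imposes no constraint. This covers the squares spanned by two helpers.

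\emph{Two non-helpers.} The second difference of $f^\circ$ is $12$ plus that of $\chi$. The latter vanishes if one of the tokens is a tape token. Otherwise the multisets at the bottom, sides and top have consecutive sizes. So it is at least $-8$, unless the top is some $\{\gamma,\alpha,\beta\}$ and the sides are $\{\gamma,\alpha\}$ and $\{\gamma,\beta\}$. In that case the total is $0$. Outside the main layer $\tau$ is constant on such a square. In the main layer the square requires
\begin{equation}\label{eq:gate}
\tau(\{\gamma,\alpha\})+\tau(\{\gamma,\beta\})\le\tau(\{\gamma\})+\tau(\{\gamma,\alpha,\beta\}),
\end{equation}
where we name its corners by their control sets.

\emph{A helper and a non-helper $i$.} The second difference of $f^\circ$ is $2$. If one of the two edges in direction $i$ has two or more displaced helpers, then $\tau$ vanishes on that edge and there is no constraint. Otherwise one edge $(S,S+i)$ is in the main layer and the other is in some layer $\lambda$. Write $\psi(S),\psi(S+i)$ for the values of $\tau$ on the latter edge. The square requires
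\begin{align*}
\tau(S+i)-\tau(S)&\le2+\psi(S+i)-\psi(S)&&\text{if $\lambda$ is downward},\\
\tau(S)-\tau(S+i)&\le2+\psi(S)-\psi(S+i)&&\text{if $\lambda$ is upward}.
\end{align*}
The left side is at most $1$. The right side is at least $1$, unless the edge, traversed in the direction of $\lambda$, goes from the source block to the target block. Then it is $0$. Only three links of each gate meet a block of size four. Their other endpoints $\{\alpha\},\{\beta\},\{\gamma,c\}$ on the first three paths, and likewise the endpoint $\{\alpha,\beta\}$ of the link that leaves the block on the fourth path, are each adjacent to exactly one node of the block. So the constraints are exactly
\begin{equation}\label{eq:link}
\tau(S')\le\tau(S'')\quad\text{for each main-layer edge from $S'$ to $S''$ that follows a link.}
\end{equation}
An edge following the middle link of a move uses a token with label $p$, since tape labels are distinct modulo $n+1$.

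For (a), in the main layer put $\tau=t_a(y),t_b(y),t_c(y),t_d(y)$ along the four paths of a gate, respectively. On the path of a move, put $t_a(y)$ on the first three nodes and $t_c(y)$ on the last three. Put $t_c(y)$ on every node $(\{c\},h)$ with $c$ a variable, and $0$ on all remaining nodes. Nodes that coincide receive the same value. The rules imply~\eqref{eq:gate} and~\eqref{eq:link}.

For (b), take $\tau=f'-f^\circ$. Following the paths with the representatives, each inequality of the program is a sum of at most $13$ inequalities~\eqref{eq:gate} and~\eqref{eq:link}. Each comes from a square with near corners, and is violated by at most the sum of the defects at those corners. Each state is used $\poly(|X|)$ times.
\end{proof}

\section{Characterizing the Optimal Mechanisms}\label{sec:ladder}

\subsection{A Ladder of Two-Point Items}

Let $A$ be a set of \emph{address items}. Each $i\in A$ has a probability $p_i\in(0,1)$, a positive even integer $x_i$ and a positive integer $d_i$. Let $N=x(A)+1$, and take integers
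\[
0<e_0\le e_1\le\dots\le e_N<2e_0 .
\]
Put $I_\xi=[e_\xi,e_{\xi+1}]$ for even $\xi<N$. Call $\theta:2^A\to\mathbb R$ \emph{admissible} if it is supermodular, $\theta(S)\in I_{x(S)}$, and $\theta(S+i)-\theta(S)\le d_i$ for all $S$ and $i\notin S$. Such a function is nondecreasing, since the intervals are ordered.

We use one of two parameter settings: $(w,\Lambda)=(1,N^2)$ for Theorem~\ref{thm:exact}, and $(w,\Lambda)=(N,1)$ for Theorem~\ref{thm:approx}(a). In both, $w\Lambda=N(N-w+1)$. Add \emph{rung items} $j=w-N,\dots,N$, with
\[
p_j=\frac w{w+1},\qquad x_j=\Lambda+N+2j^+,\qquad d_j=e_{j^+},\qquad\text{where }j^+=\max(j,0).
\]
Set
\[
\kappa=\frac1{w+1}\sum_{j\text{ rung}}x_j-\Lambda-\sum_{i\in A}p_ix_i .
\]
This is positive: it exceeds $N^3-N$ in the first setting and $N$ in the second. Every item $i$, of either kind, has low value $p_ix_id_i$ and high value $p_ix_id_i+\kappa d_i$, and is high with probability $p_i$.

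Write a type as $(S,T)$, where $S$ is the set of high address items and $T$ is the set of \emph{low} rungs. Let $P_0=\Pr[T=\emptyset]$. For a mechanism, put $U=u/\kappa$ and $\theta(S)=U(S,\emptyset)$.

\begin{lemma}\label{lem:ladder}
There is a number $R^*$, computable in time polynomial in the size of the instance, such that every mechanism has revenue at most
\begin{equation}\label{eq:bound}
R^*-\frac{P_0}{w}\,\E\,\dist(\theta(S),I_{x(S)})-\E\sum_{i\text{ low}}\frac{p_ix_i}{\kappa}s_i .
\end{equation}
Moreover, $\OPT=R^*$ if and only if an admissible function exists. In that case every optimal mechanism has admissible $\theta$, zero slacks, and $U(S,T)=(\theta(S)-d(T))^+$.
\end{lemma}

\begin{proof}
In~\eqref{eq:flow}, $g_i$ is $(1-p_i)x_i/\kappa$ at the high value and $-p_ix_i/\kappa$ at the low value. With $\xi=x(S)$, the choice of $\kappa$ gives
\[
-(1-G)u=(\xi+\Lambda-x(T))\,U(S,T).
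\]
For $T\ne\emptyset$ the coefficient is at most $\xi-N<0$. Also IC and IR give $U(S,T)\ge(\theta(S)-d(T))^+$. Hence the expectation of this term over $T$ is at most $(P_0/w)\Phi_\xi(\theta(S))$, where
\[
\Phi_\xi(\theta)=\sum_Tw^{1-|T|}(\xi+\Lambda-x(T))(\theta-d(T))^+ .
\]
On $(0,e_0)$ the slope of $\Phi_\xi$ is $w(\xi+\Lambda)\ge1$. Sets with $|T|\ge2$ contribute nothing up to $e_N$, because $e_N<2e_0$. So on $(e_j,e_{j+1})$ the slope is
\[
w(\xi+\Lambda)+\sum_{i=w-N}^{j}(\xi-N-2i^+)=(N+j+1)(\xi-j).
\]
Beyond $e_N$ it is at most $(2N+1)(\xi-N)\le-1$. Thus $\Phi_\xi$ is maximal exactly on $I_\xi$, and falls at rate at least $1$ away from it. Now~\eqref{eq:rev} gives~\eqref{eq:bound} with
\[
R^*=\sum_ip_i(p_ix_id_i+\kappa d_i)+\frac{P_0}w\,\E\,\Phi_\xi(e_\xi).
\]
The distribution of $\xi$ is computed by dynamic programming.

If a mechanism earns $R^*$, all the inequalities used are tight. So $U$ has the stated form, $\theta(S)\in I_{x(S)}$, and the slacks vanish. By~\eqref{eq:slack}, $\theta$ is supermodular. Its increments are $d_iq_i\le d_i$.

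Conversely, let $\theta$ be admissible and put $U=(\theta(S)-d(T))^+$. As a function of the set of high items, $\theta(S)-d(T)$ is nondecreasing and supermodular. Composition with a nondecreasing convex function preserves both properties. So $U$ is supermodular, with increments in $[0,d_i]$ in direction $i$. As in~\cite[Lemma~3]{DDT}, allocate high items surely, and each low item $i$ with probability equal to its increment divided by $d_i$. For sets $W,W'$ of high items,
\[
U(W')\ge U(W\cup W')-d(W\setminus W')\ge U(W)+\sum_{i\in W'\setminus W}d_iq_i(W)-d(W\setminus W').
\]
This is IC. All the inequalities above are tight for this mechanism, so it earns $R^*$.
\end{proof}

\subsection{Putting the Table on the Ladder}\label{sec:together}

Given a program, let $X$ have one token of each label. Let $Q=\ell^4+1$, and let $\langle\sigma\rangle$ be the integer with base-$Q$ digits $\sigma$. The \emph{level}
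\[
r(S)=Q^9|S|+\langle\sigma(S)\rangle-\langle\sigma(\emptyset)\rangle
\]
is additive in $S$, with positive, polynomially bounded coefficients. Its residue modulo $Q^9$ determines $\sigma(S)$. We can therefore compute intervals $J_r$, for $0\le r\le r(X)$, such that $J_{r(S)}=J(S)$. Let the integer $B$ bound the magnitudes of their endpoints, and put $M=2B+1$.

Take $A=X\cup\{*\}$, with $x_i=4r(\{i\})$ for $i\in X$ and $x_*=2$. Define the numbers $e_j$ by
\[
I_{4r}=D+Mr+J_r,\qquad I_{4r+2}=I_{4r}+1 .
\]
They are nondecreasing, and a polynomially large integer $D$ ensures $0<e_0$ and $e_N<2e_0$. Put $d_*=1$ and $d_i=e_N$ for $i\in X$. For $S\subseteq X$, let
\begin{equation}\label{eq:copies}
f_0(S)=\theta(S)-D-Mr(S),\qquad f_1(S)=\theta(S+*)-D-Mr(S)-1 .
\end{equation}
If $\theta$ is admissible, both $f_0$ and $f_1$ fit the table. If $f$ fits the table, then $f_0=f_1=f$ defines an admissible $\theta$. Lemmas~\ref{lem:table} and~\ref{lem:ladder} now give the following.

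\begin{lemma}\label{lem:together}
In this instance, $\OPT=R^*$ if and only if the program has a solution over the tape with one token of each label.
\end{lemma}

\section{Proof of Theorem 1: Hardness of Exact Optimization}\label{sec:exact}

\subsection{A Hard Program}

Every language in {\tt EXP} is decided by an alternating machine in polynomial space~\cite{CKS}. Fix an input, and absorb it and the head position into the finite control. We obtain polynomially many control states and a memory $y$ of $n$ bits. We may assume that each state $\nu$ is of one of three kinds:
\begin{itemize}
\item it accepts or rejects;
\item it is an OR or an AND of two successors $\nu_0,\nu_1$, and leaves the memory unchanged;
\item it flips a specified bit $p$ and passes to $\nu_b$, where $b$ is the old value of the bit.
\end{itemize}
Reading and writing are simulated by flips. We may also assume that the machine begins by clearing its memory, and that all computations from the start state halt.

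Take a variable $t_\nu$ for each state. Fix it to $1$ or $0$ at accepting or rejecting states. At the other states impose
\begin{align*}
\text{OR:}&\quad \max(t_{\nu_0},t_{\nu_1})\le t_\nu\le t_{\nu_0}+t_{\nu_1},\\
\text{AND:}&\quad t_{\nu_0}+t_{\nu_1}-1\le t_\nu\le\min(t_{\nu_0},t_{\nu_1}),\\
\text{flip:}&\quad t_\nu(y)=t_{\nu_b}(y\,\triangle\,\{p\})\quad\text{whenever }y_p=b.
\end{align*}
Each of the first two lines consists of three gates, and the last of four moves. The indicator of the accepting configurations is a solution. By induction on the computation tree, every solution has $t_{\rm start}(y)=b^*$ for all $y$, where $b^*\in\{0,1\}$ is the answer.

\subsection{The Reduction}

Apply Section~\ref{sec:together} with $w=1$ and $p_i=1/2$ for all address items. After doubling all values, which only rescales utilities and revenue, every marginal is uniform on two polynomially bounded positive integers.

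For (a), add the gate $1\le t_{\rm start}$ to the program. By Lemmas~\ref{lem:ladder} and~\ref{lem:together}, $\OPT\ge R^*$ exactly when $b^*=1$.

For (b), omit this gate, so that $\OPT=R^*$. Let $S=S_{{\rm start},\emptyset}$ and $\xi=x(S)$. The start variable is not fixed, so $e_{\xi+1}=e_\xi+1$. In any optimal mechanism, both functions~\eqref{eq:copies} yield solutions by Lemma~\ref{lem:table}(b). Hence
\[
\theta(S)=e_\xi+b^*,\qquad\theta(S+*)=e_\xi+1+b^* .
\]
Let $T=\{\xi+1\}$. Lemma~\ref{lem:ladder} gives $U(S,T)=0$ and $U(S+*,T)=b^*$. The slacks vanish and $d_*=1$, so type $(S,T)$ receives item $*$ with probability $b^*$.

Both problems are in {\tt EXP}, since IC and IR define a linear program of exponential size.

For (c), given an expected polynomial-time solution, one sample for type $(S,T)$ reveals $b^*$. So ${\tt EXP}={\tt ZPP}$. Conversely, fix a deterministic exponential-time algorithm that finds an optimal mechanism with nonnegative prices. Let $V$ be the largest value of the grand bundle. The $j$th binary digits of $q_i(v)$ and $\pi(v)/V$, where $1$ is written $0.11\ldots$, are {\tt EXP} predicates. Suppose they are in {\tt ZPP}. Drawing $j$ with probability $2^{-j}$ and returning the $j$th digit then tosses a coin of exactly the required bias in expected polynomial time. Use such coins to allocate the items, and to charge $V$ with probability $\pi(v)/V$. The instance itself serves as the encoding. \qed

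\section{Beyond Exact Optimization: Proof of Theorem 2}\label{sec:approx}

We reduce from deciding a quantified Boolean formula, which we pad so that it is sufficiently long. Below, $\poly$ denotes a polynomial in its length, and \emph{negligible} means eventually smaller than every inverse polynomial. By adding unused variables, we assume that our programs are at least as long as the formula.

\subsection{A Program That Is Feasible or Far from Feasible}

A \emph{game} is a rooted acyclic graph together with $n$ fair coins. Each leaf has payoff $0$ or $1$. At a \emph{choice} node the player picks a successor, knowing the coins tossed so far. A \emph{toss} node $\nu$ tosses a specified coin and passes to $\nu_b$, where $b$ is the outcome. A \emph{read} node does the same with the outcome of an earlier coin. All paths to a node toss the same coins, once each. The \emph{value} is the largest expected payoff.

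\begin{lemma}\label{lem:game}
In polynomial time one can construct a game whose value is $1$ if the formula is true, and at most $1/2$ otherwise.
\end{lemma}

\begin{proof}
By adding innermost existential variables, we may assume that the matrix is a 3-CNF in which every variable occurs $O(1)$ times. Its arithmetization is a product over clauses and has constant degree in each variable.

Shen's protocol~\cite{Shen} then has the following form, over any finite field $\mathbb F$. The verifier holds field values for the variables and one claimed value. In each of polynomially many rounds, the prover sends a univariate polynomial of constant degree. The verifier checks it using the claim and the current value of at most one variable. It then gives one prescribed variable a fresh public random value, and takes the value of the polynomial there as its new claim. At the end it compares the claim with the arithmetization. Completeness is perfect, and the soundness error is at most $\poly/|\mathbb F|$.

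Let $|\mathbb F|$ be a polynomially large power of two, so that a random element is a block of coins. A node stores the position in the protocol and $O(1)$ field elements. The value of a variable is read again from its coins whenever it is needed; their location depends only on the position. The final product is evaluated one clause at a time. This gives polynomially many nodes.
\end{proof}

\begin{lemma}\label{lem:robust}
For every $L\ge1$ one can construct, in time polynomial in $L$ and the length of the formula, a program with the following properties.
\begin{enumerate}
\item[(a)] If the formula is false, there is a solution over every tape. It depends only on the number of tokens of each label in $y$.
\item[(b)] If the formula is true and the tape has between $1$ and $L$ tokens of each label, every assignment has error at least $2^{-O(L)}/\poly$.
\end{enumerate}
\end{lemma}

\begin{proof}
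Gates can express any pointwise linear inequality with polynomially bounded integer coefficients. Write it as a comparison of two sums of variables, with repetitions. Scale all terms by the least power of two exceeding their number, using repeated equations $t=t'+t'$. Then add them one at a time and compare the sums. The auxiliary values lie in $[0,1]$. The violation of the inequality is at most a polynomial times the total violation of these gates.

Let $|y|_j$ count the tokens of label $j$ in $y$. We take coin $j$ to be the parity $c_j(y)$ of $\min(|y|_j,L)$. Introduce variables $t_{j,i}$ for $0\le i\le L$, with $t_{j,0}$ fixed to $1$. Require $t_{j,i-1}(y)\le t_{j,i}(y')$ whenever $y'$ adds a token of label $j$ to $y$. Also require
\begin{equation}\label{eq:count}
\sum_{j=1}^n\sum_{i=1}^Lt_{j,i}(y)\le\sum_{i=1}^{nL}\one[|y|\ge i].
\end{equation}
Abbreviate $C_j^1=\sum_{i=1}^L(-1)^{i-1}t_{j,i}$ and $C_j^0=1-C_j^1$.

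Take a variable $V_\nu$ for every node of the game, fixed to the payoff at leaves. Take two more variables $V_\nu^0,V_\nu^1$ for every toss node. Require $2V_{\rm root}\le1$ and, for $b\in\{0,1\}$,
\begin{align*}
\text{choice:}&\quad V_\nu\ge V_{\nu'}\quad\text{for each successor }\nu',\\
\text{read coin $j$:}&\quad V_\nu\ge V_{\nu_b}-C_j^{1-b},\\
\text{toss coin $j$:}&\quad V_\nu^b\ge V_{\nu_b}-C_j^{1-b},\qquad2V_\nu\ge V_\nu^0+V_\nu^1 .
\end{align*}
At a toss of coin $j$, also use moves to require that $V_\nu^b$ is unchanged when a token of label $j$ is added or removed.

For (a), put $t_{j,i}=\one[|y|_j\ge i]$, so that $C_j^b=\one[c_j=b]$. Let $V_\nu(y)$ be the optimal payoff from $\nu$ when the coins already tossed are given by $y$. Let $V_\nu^b$ be the same payoff conditioned on outcome $b$ of the new coin. All rules hold.

For (b), let $y$ be uniform. Call a quantity \emph{small} if it is at most $2^{O(L)}\poly\cdot\err$.

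Suppose $|y|_j\ge i$. Removing $i$ tokens of label $j$ and adding them back bounds $1-t_{j,i}(y)$ by the violations of $i$ move inequalities. For given $j$ and $i$, each such inequality is used by at most $2^L$ sets $y$. So $\E(\one[|y|_j\ge i]-t_{j,i})^+$ is small. On our tape, the right side of~\eqref{eq:count} equals $\sum_{j}\sum_{i=1}^L\one[|y|_j\ge i]$. Hence the deviations in the other direction are also small in expectation. It follows that $\E|C_j^b-\one[c_j=b]|$ is small.

Fix a deterministic strategy that always wins. Let $\nu(k,y)$ be the node it reaches after $k$ steps on the coins $c_j(y)$, staying at a leaf once it gets there. Let $\mathcal A$ be the event $\nu(k,y)=\nu$. We claim that
\[
\E[\one_{\mathcal A}V_\nu]\ge\E[\one_{\mathcal A}V_{\nu(k+1,y)}]-\text{small}.
\]
At leaves, choice nodes and read nodes this is immediate. At a toss of coin $j$, toggle one fixed token of label $j$. This preserves the uniform measure and the event $\mathcal A$, flips $c_j$, and changes $V_\nu^b$ by a small amount in expectation. So $\frac12\E[\one_{\mathcal A}V_\nu^b]$ is within a small amount of $\E[\one_{\mathcal A}\one[c_j=b]V_\nu^b]$. The two toss inequalities now give the claim.

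Summing over $\nu$ and $k$ gives $\E V_{\rm root}\ge1-\text{small}$. The rule at the root gives $\E V_{\rm root}\le\frac12+\text{small}$. This proves (b).
\end{proof}

\subsection{Two-Point Values}

Apply Section~\ref{sec:together} to this program with $L=1$ and $w=N$. Then $P_0=(N/(N+1))^{N+1}\ge1/4$. Let the tape items and $*$ be high with probability $1/2$. Let each other address item be displaced with probability $1/(2\ell)$.

If the formula is false, $\OPT=R^*$. Suppose it is true, take any mechanism, and define $f_0$ by~\eqref{eq:copies}. Every near state, with $*$ low and $T=\emptyset$, has probability at least $2^{-|Y|}/\poly$. By~\eqref{eq:slack}, the defect of $f_0$ satisfies
\[
\dft(S)\le\dist(\theta(S),I_{x(S)})+\frac{\ell}{\kappa}\sum_{i\in X\setminus S}s_i(S,\emptyset).
\]
Lemmas~\ref{lem:table}(b) and~\ref{lem:robust}(b) therefore show that~\eqref{eq:bound} is at most $R^*-1/\poly$. We have $R^*\le\poly$, and the number of items is at least the length of the formula. This proves Theorem~\ref{thm:approx}(a). \qed

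\subsection{Identically Distributed Values}

We use $m+1$ items. Their common distribution has small values, which stand for tokens, and rare large values, which enforce the table. The parameters are chosen in the order in which they appear, and all are polynomially bounded.

\subsubsection{Random Populations}

Use Lemma~\ref{lem:robust} with a logarithmic $L$, large enough that the number $\ell$ of labels satisfies $\ell(2^{-L}+e^{-L/6})\le1/4$. Put $k=2\ell+1$. The \emph{symbols} are $0,\dots,k$. For $i\in[\ell]$, symbols $2i-1$ and $2i$ stand for a low and a high token with label $i$. Symbols $0$ and $k$ stand for no token.

An \emph{address} $a\in\{0,\dots,k\}^m$ thus describes a population and a state, and has a signature $\sigma(a)$ and an interval $J(a)$. The addresses obtained from $a$ by switching tokens between low and high form its \emph{cube}.

We draw the coordinates of $a$ independently, with symbol probabilities $p_l$. Each label has total probability $L/(6m)$. For a tape label this is split evenly between its two symbols. For any other label, the displaced symbol gets a share $1/(2L\ell)$. Symbols $0$ and $k$ share the remaining probability equally. For $0<l<k$, the number $w_l=120\ell mp_l$ is an integer, is at least $10$, and does not depend on $m$.

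Call $a$ \emph{typical} if it has at most $L\ell$ tokens and its number of $k$'s is within $m^{2/3}$ of $m/2$. Call it \emph{good} if, in addition, every label has between $1$ and $L$ tokens. Both properties depend only on the cube. A binomial variable with mean at most $R/6$ exceeds $R$ with probability at most $2^{-R}$. Together with Hoeffding's inequality, this shows that, for the $m$ chosen below, an address is atypical with negligible probability and good with probability at least $1/2$.

\subsubsection{The Small Values}

Put $n_1(a)=\sum_ia_i$ and $n_2(a)=\sum_i\lceil a_i/2\rceil$. For $0<l<k$, let $\zeta_l\in\mathbb N^{11}$ be the contribution of symbol $l$ to $(\sigma,n_1,n_2)$. Choose a base $Q$ exceeding all entries of any sum of $L\ell$ such vectors. Define
\[
\phi(0)=0,\qquad\phi(l)=Q^{11}\Big(1+\sum_{j=1}^{l-1}jw_j\Big)+\langle\zeta_l\rangle\quad(0<l<k).
\]
For $1\le l<k-1$, the ratio $(\phi(l+1)-\phi(l))/w_l$ lies within $Q^{11}/10$ of $Q^{11}l$. So these ratios grow by a factor of at least $1+0.8/k$ at each step. Choose an integer $\phi(k)>L\ell\phi(k-1)$ so large that this also holds at the last step.

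The \emph{level} of an address is $r(a)=\sum_i\phi(a_i)$. For typical $a$, division by $\phi(k)$ gives the number of $k$'s. The remainder, taken modulo $Q^{11}$, gives the sum of the vectors $\zeta_l$. Hence $r(a)$ determines $(\sigma,n_1,n_2)$.

Let $m$ be a fourth power. Put $\delta=m^{-3/4}$ and $\bar\phi=\sum_lp_l\phi(l)$. Define the value $z_l$ of symbol $l$ by
\[
F_l=\delta\sum_{j>l}p_j(\phi(j)-\bar\phi),\qquad z_1=1,\qquad z_{l+1}=z_l(1+p_l/F_l)\quad(0\le l<k).
\]
These $F_l$ agree with~\eqref{eq:flow}, so
\[
G(a)=\delta\,(r(a)-m\bar\phi).
\]
Write $\Delta_l=z_{l+1}-z_l$. Let $o(1)$ denote a quantity of magnitude at most $m^{-1/12}$ times a polynomial independent of $m$. Then $F_l=(1+o(1))\delta\phi(k)/4$ for $0\le l<k$. Consequently
\[
\Delta_0=1-o(1),\qquad\Delta_l=(1+o(1))\frac{w_l}{30\ell\phi(k)m^{1/4}}\quad(0<l<k).
\]
Also $\delta\phi(k)=o(1)$, and $G(a)=o(1)$ for typical $a$. A polynomially large $m$ therefore ensures the following:
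\begin{itemize}
\item $0<z_0<\dots<z_k\le2$, and $\Delta_l\le z_l$ for $0<l<k$;
\item $\delta\phi(k)\le1/4$, and $|G(a)|\le1/8$ for typical $a$;
\item the slopes $\lambda_l=(\phi(l+1)-\phi(l))/\Delta_l$ satisfy $\lambda_{l+1}\ge(1+\frac1{2k})\lambda_l$.
\end{itemize}

Let the integer $B_0$ bound the magnitudes of the endpoints of all $J(a)$, and put $\hat J(a)=J(a)+4B_0n_1(a)n_2(a)$. By decoding levels, compute intervals $\hat J_r$ with integer endpoints, for $0\le r\le m\phi(k)$, such that $\hat J_{r(a)}=\hat J(a)$ for typical $a$. Let the integer $B$ bound the magnitudes of the endpoints of all $\hat J_r$ and all $\hat J(a)$. Choose an integer
\[
M>(2k+1)\big(2B+4mB/\textstyle\min_l\Delta_l\big),
\]
and then an integer $1/\eta\ge2(Mm\phi(k)+2B)/\min_l\Delta_l$. The intervals
\[
I_r=\eta\,(Mr+B+\hat J_r)
\]
lie in $[0,1]$, are disjoint, and increase with $r$. Write $z(a)$ for the vector of values of $a$, and $a^i$ for $a$ with its $i$th symbol increased by one.

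\begin{lemma}\label{lem:convex}
If the formula is false, there is a symmetric function $\theta$ from addresses to $[0,1]$ with the following properties. For typical $a$, $\theta(a)\in I_{r(a)}$. The numbers $q_i(a)=(\theta(a^i)-\theta(a))/\Delta_{a_i}$, for $a_i<k$, lie in $[0,1/2]$. If we put $q_i(a)=1$ for $a_i=k$, then for all $a,a'$,
\begin{equation}\label{eq:convex}
\theta(a')\ge\theta(a)+q(a)\cdot(z(a')-z(a)).
\end{equation}
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:robust}(a) and~\ref{lem:table}(a) give a symmetric $f$ that fits the table on every cube. Put $\hat f=f+4B_0n_1n_2$. Consider raising two distinct coordinates by one symbol each. The second difference of $n_1n_2$ is the number of these two steps that leave the cube. That of $f$ is nonnegative if neither step leaves it, and is at least $-4B_0$ in any case. So the second difference of $\hat f$ is nonnegative.

Let $\theta=\eta(Mr+B+\hat f)$. The claims about ranges follow from the choices of $M$ and $\eta$. If $a'-a\in\{0,1\}^m$, then~\eqref{eq:convex} follows from supermodularity.

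Otherwise $a'_i\notin\{a_i,a_i+1\}$ for some $i$. Put $\lambda_k=1/(\eta M)\ge2\lambda_{k-1}$. The quantity
\[
\phi(l')-\phi(l)-\lambda_l(z_{l'}-z_l)
\]
is zero for $l'\in\{l,l+1\}$. For other $l'$ it is at least $1/(2k+1)$, because the slopes grow by a factor $1+\frac1{2k}$ and $\phi$ increases by at least $1$ at each step. So the term $\eta Mr$, together with the allocations at symbol $k$, satisfies~\eqref{eq:convex} with a margin of at least $\eta M/(2k+1)$. The term $\eta\hat f$ changes the difference of the two sides by at most $\eta(2B+4mB/\min_l\Delta_l)$, which is smaller.
\end{proof}

\subsubsection{The Large Values}

Let $H$ be a large multiple of $1/\eta$, and let $Z$ be a large integer. Both are fixed at the end of the proof. For $1\le j\le H$, the \emph{segment} $((j-1)/H,j/H)$ lies either inside some $I_r$ or between $I_r$ and $I_{r+1}$. For segments before the first or after the last interval, take $r=-1$ or $r=m\phi(k)$ in the second case. Put $r_j=r$ in the first case and $r_j=r+\frac12$ in the second. Let $G_j$ be the point of $[-\frac14,\frac14]$ nearest to $\delta(r_j-m\bar\phi)$. For typical $a$,
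\begin{equation}\label{eq:signs}
G(a)-G_j\ \begin{cases}\ge\delta/2&\text{if segment $j$ is below }I_{r(a)},\\=0&\text{if it is inside},\\\le-\delta/2&\text{if it is above}.\end{cases}
\end{equation}

Put $\rho=2z_kp_k/Z$. The common distribution of the $m+1$ items has the following weights, divided by their sum $\omega$:
\[
p_l\ \text{ at }z_l,\qquad\rho\ \text{ at }Z,\qquad\frac{\rho(1-G_j)}{HZ}\ \text{ at }Z-\frac jH\quad(1\le j\le H).
\]
The \emph{scaled revenue} of a mechanism is its revenue times $\omega^{m+1}/((m+1)\rho)$. Define
\[
\Psi(a)=\frac1H\sum_j(G(a)-G_j)^+,\qquad R^*=Z+2mz_kp_k+\E\Psi(a).
\]
All these numbers are rational with polynomial bit length, and $R^*$ is computed by dynamic programming over levels. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to $m^{O(1)}/Z+O(1/H)$ plus a negligible term. The implied constants do not depend on $H$ or $Z$.

\begin{lemma}\label{lem:iid}
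There is $\epsilon=1/\poly$, independent of $H$ and $Z$, such that the optimal scaled revenue is $\lesssim R^*-\epsilon$ if the formula is true, and $\gtrsim R^*$ if it is false.
\end{lemma}

\begin{proof}
By averaging over permutations of the items, we may restrict attention to symmetric mechanisms with nonnegative prices. All utilities and prices are then polynomially bounded. Let $a^-,a,a^+$ be random strings of $m-1,m,m+1$ symbols, identified with their values.

Types with three or more large values, or with two that are not both $Z$, have total weight $m^{O(1)}\rho/Z^2$. They pay at most $(m+1)Z$. So, up to $m^{O(1)}/Z$, the scaled revenue is $R_0+R_1+R_2+R_3$, where
\begin{align*}
R_0&=\frac{\E\pi(a^+)}{(m+1)\rho},& R_1&=\E\pi(Z,a),\\
R_2&=\sum_j\frac{1-G_j}{HZ}\,\E\pi(Z-j/H,a),& R_3&=\frac{m\rho}2\,\E\pi(Z,Z,a^-).
\end{align*}

\emph{An upper bound.} Put $\theta(a)=u(Z,a)$, $\underline u(a)=u(Z-1,a)$ and $b_j(a)=q_1(Z-j/H,a)$. Let $\bar q=\E q_2(Z,z_k,a^-)$. Let $s(a)$ be the sum of the slacks of the low tokens at type $(Z,a)$.

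Apply~\eqref{eq:rev} to the last $m$ items, restricted to small values. Since $z_l\ge\Delta_l$ for tokens,
\[
R_1\le Z+mz_kp_k\bar q-\E[(1-G)\theta]-\E s .
\]
By IC, $u(Z,Z,a^-)\ge(Z-z_k)q_2(Z,z_k,a^-)$. The choice of $\rho$ then gives
\[
R_3\lesssim mz_kp_k(2-\bar q).
\]
Since $\pi(Z-j/H,a)\le Zb_j+2m$,
\[
R_2\lesssim\E\,\frac1H\sum_j(1-G_j)b_j .
\]
For $R_0$, apply~\eqref{eq:rev} to all $m+1$ items, restricted to small values. We have $G(a^+)\le1$ except with negligible probability. Also IC gives $q_1(z_k,a)\le\underline u(a)/(Z-3)$. Hence
\[
R_0\lesssim\frac{z_kp_k}{\rho(Z-3)}\,\E\underline u\le\frac34\,\E\underline u .
\]

Let $\bar b=\frac1H\sum_jb_j$. Summing IC along the large values gives $\theta-\bar b\ge\underline u\ge0$. For typical $a$, \eqref{eq:signs} yields
\begin{align*}
\frac34\underline u-(1-G)\theta+\frac1H\sum_j(1-G_j)b_j
&\le\frac1H\sum_j(G-G_j)b_j-\frac{\theta-\bar b}8\\
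&\le\Psi-\frac\delta2\dist(\bar b,I_{r(a)})-\frac{\theta-\bar b}8\\
&\le\Psi-\frac\delta2\dist(\theta,I_{r(a)}).
\end{align*}
When we add the four bounds, $\bar q$ cancels. So the scaled revenue is
\begin{equation}\label{eq:loss}
\lesssim R^*-\E\Big[\one[a\text{ typical}]\Big(\frac\delta2\dist(\theta(a),I_{r(a)})+s(a)\Big)\Big].
\end{equation}

\emph{True formulas.} On a good cube, let $f=\theta/\eta-Mr-B-4B_0n_1n_2$. Since $n_2$ is constant on the cube, the subtracted terms have zero second differences. By~\eqref{eq:slack}, the defect of $f$ at $a$ is at most
\[
\big(\dist(\theta(a),I_{r(a)})+L\ell\,s(a)\big)/\eta .
\]
Conditioned on the cube, the tokens are independent. Tape tokens are unbiased, and each of the at most $L\ell$ others is displaced with probability $1/(2L\ell)$. So every near state has conditional probability at least $2^{-|Y|}/\poly$. By Lemmas~\ref{lem:table}(b) and~\ref{lem:robust}(b), the conditional expected defect is at least $1/\poly$. Good cubes have probability at least $1/2$. Hence the expectation in~\eqref{eq:loss} is at least some $\epsilon=\delta\eta/\poly$, which does not involve $H$ or $Z$.

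\emph{False formulas.} Take $\theta$ and $q$ from Lemma~\ref{lem:convex}. For each item and each address $a$ of the other items, offer the following option. It allocates that item surely, allocates the others according to $q(a)$, and costs
\[
Z+q(a)\cdot z(a)-\theta(a)\ge Z-1 .
\]
The bidder may also abstain.

Consider type $(Z-j/H,a)$, where $0\le j\le H$, and an option built for an item other than the first. If it allocates the first item with probability at most $1/2$, it gives her negative utility for large $Z$. Otherwise the first item has symbol $k$ in its address. By the symmetry of $\theta$, the option then coincides with one built for the first item. Among those options, \eqref{eq:convex} shows that the one for address $a$ is best. It gives utility $\theta(a)-j/H$, and we let her take it whenever this is nonnegative.

The small values of type $(Z,a)$ below $z_k$ have zero slacks, so~\eqref{eq:rev} gives
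\[
R_1=Z+mz_kp_k-\E[(1-G)\theta].
\]
Type $(Z,Z,a^-)$ buys some option, so $R_3\gtrsim mz_kp_k$. Also $R_0\ge0$, and $R_2\gtrsim\E\frac1H\sum_{j\le H\theta}(1-G_j)$. Therefore the scaled revenue is
\[
\gtrsim Z+2mz_kp_k+\E\,\frac1H\sum_{j\le H\theta}(G-G_j).
\]
For typical $a$ we have $\theta(a)\in I_{r(a)}$. By~\eqref{eq:signs}, the expression under the expectation then equals $\Psi(a)$.
\end{proof}

Choose $H$ and $Z$ polynomially large, so that the errors in Lemma~\ref{lem:iid} are at most $\epsilon/4$. The optimal scaled revenue is then at least $R^*-\epsilon/4$ for a false formula, and at most $R^*-3\epsilon/4$ for a true one. The numbers $R^*$ and $1/\epsilon$ and the support size are polynomial in $m$. This proves Theorem~\ref{thm:approx}(b). \qed

\subsection{Further Discussion: Constructing Near-Optimal Mechanisms}

In both families of hard instances, $\OPT$ is at least an inverse-polynomial fraction of the largest bundle value $V$. To see this, sell a single item at the largest possible item value. Suppose that a $(1-\epsilon)$-optimal mechanism, with realized payments in $[0,V]$, could be constructed and simulated in expected time polynomial in the input size and $1/\epsilon$. Sampling its revenue would estimate $\OPT$ to the accuracy of Theorem~\ref{thm:approx}. Such a scheme, for either family, would therefore imply ${\tt BPP}={\tt PSPACE}$.

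\section{Conclusion}

For one additive bidder, exact revenue maximization is {\tt EXP}-complete when each value is a fair choice between two polynomially bounded integers. Inverse-polynomial accuracy is {\tt PSPACE}-hard for two-point values, and for i.i.d.\ values with polynomial support. Our reductions have large polynomial overhead. They do not determine the best dependence of an approximation scheme on $\epsilon$, or the smallest support size for which the i.i.d.\ problem is hard.

\end{document}
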